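# The Exact Leading Term of Best-K Identification in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Best-$K$-Arm problem, a learner samples $N$ arms adaptively and must name the $K$ arms of largest mean with error probability at most $\delta$. The optimal number of samples was known with its leading constant only for a fixed instance as $\delta\to0$. We determine the leading term when $N$, $K$, $\delta$ and the means vary together. It is the value of an explicit convex program. One algorithm attains it on every instance, up to a factor $1+\varepsilon$ and an additive iterated-logarithm term. No algorithm does better on average over a small neighborhood of any Gaussian instance. Against a learner who knows the means up to a permutation, the best possible competitive ratio is exactly $2$. For a fixed budget, we locate the threshold at which the success probability jumps from $0$ to $1$.

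## 1 Introduction

A stochastic multi-armed bandit consists of $N$ unknown reward distributions, called arms, which a learner may sample in any order. In Best-$K$-Arm, the learner must find the $K$ arms of largest mean with probability at least $1-\delta$, and pays for each sample.

Two theories describe this cost. The first fixes the instance, lets $\delta\to0$, and finds the exact constant in front of $\log\delta^{-1}$ [GK16]. It misses the terms of order $\log K$ per arm, which dominate when many arms are selected. The second captures those terms, but only up to constant or doubly-logarithmic factors [CLQ17, SJR17].

Jiang, Li and Qiao [JLQ17] stressed that such factors decide which algorithm is actually better. Their algorithms lil'RandLUCB and lil'CLUCB take
$$O\Big(\sum_i\Delta_i^{-2}\big(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}\big)\Big)$$
samples, where $\Delta_i$ is the gap of arm $i$. They compared the hidden constants by experiments with growing $N$. Kaufmann and Garivier [KG17] asked for an algorithm that is optimal in both theories. Behind both papers lies the same question: how many samples, constant included, does Best-$K$-Arm need when the instance is large?

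We answer it as follows. Call the $K$ best arms *top* and the others *bottom*. Two arms are *opposite* if one is top and the other bottom, and we then write $d_{ij}=|\mu_i-\mu_j|$. The *depth* $r_j$ of arm $j$ is its rank counted from the boundary between the two sides. Thus the $K$-th and $(K+1)$-th best arms have depth $1$. Let $\Phi$ be the minimum of $\sum_i n_i$ over positive reals such that, for every ordered pair $(i,j)$ of opposite arms,
$$\frac{n_in_j}{n_i+n_j}\cdot\frac{d_{ij}^2}{2}\ \ge\ \log\frac1\delta,\tag{1}$$
$$n_i\cdot\frac{d_{ij}^2}{2}\ \ge\ \log\frac{r_j}{\delta}.\tag{2}$$
Constraint (1) defines the classical program of the first theory. Constraint (2) adds a *floor* for each arm.

**An algorithm for Best-K-Arm.** Our algorithm lil'Bisect does not know the means. Its expected number of samples is at most
$$(1+\varepsilon)(1-\delta)\,\Phi+O_\varepsilon\Big(\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}\Big).$$
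The remainder is negligible whenever $\log\delta^{-1}\gg\max_i\log\log\Delta_i^{-1}$, whatever $N$ and $K$ are. For fixed $\delta$ it is negligible when the floors are large, as in the benchmarks of [JLQ17] with $K=N/2$.

**A matching lower bound.** Perturb each mean of any Gaussian instance by an $\varepsilon$ fraction of its gap. On average over the perturbation, every algorithm needs $(1-O(\varepsilon))(1-\delta)\Phi$ samples, up to an iterated-logarithm term.

**The price of not knowing the means.** The averaging cannot be removed. An algorithm designed for one exact multiset of means can save a factor of $2$, and never more. So lil'Bisect has the optimal competitive ratio.

**A sharp budget threshold.** The floors (2), taken at $\delta=1$, sum to the budget at which identification passes from nearly impossible to nearly certain.

Our results have two limits. If $K$ and $\delta$ are both fixed, the remainder is not negligible and we obtain no sharp constant. The constant in the remainder is also large, so we make no claim about performance on small instances.

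### 1.1 Related Work

Constraint (1) is due to Garivier and Kaufmann [GK16] for $K=1$, and their argument extends to all $K$. Finite-time analyses of algorithms that attain it, such as [DKM19], have lower-order terms that grow polynomially with $N$.

The closest work is that of Simchowitz, Jamieson and Recht [SJR17] and of Chen, Li and Qiao [CLQ17]. Both prove that floors of the form (2) are necessary up to a constant factor. The first paper interprets them as an instance-dependent union bound, and the second matches them up to doubly-logarithmic factors. What is new here is the exact constant, the sufficiency of (1) and (2) together, and the factor $2$. Our Lemma C.1 is in the spirit of the simulation arguments in these two papers.

For $K=1$, the iterated-logarithm terms are now understood up to constant factors through the gap-entropy theorem [AKL26, YZZ26]. Some such term is unavoidable already for two arms [Far64]. When every arm has one of two *known* distributions, sharp bounds with terms like $\log(K/\delta)$ appear in sparse recovery [MN14] and in noisy computation [WGZW24, GLX25]. In that setting the boundary and the floors do not have to be learned.

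We borrow the confidence bound of [JMNB14], and the repeated filtering and interleaving of trials from [CL15]. Saving a factor $1-\delta$ by guessing is a standard device. Local averaging is the classical response to superefficiency in statistics.

## 2 Preliminaries

**Notations.** Rewards are independent and $1$-sub-Gaussian, with means $\mu_i\in[0,1]$. An instance is *Gaussian* if arm $i$ has law $\mathcal N(\mu_i,1)$. Let $\mu_{[p]}$ be the $p$-th largest mean, with ties broken in a fixed way. We assume $\Delta=\mu_{[K]}-\mu_{[K+1]}>0$, and write OPT for the set of top arms.

The arm in position $p\le K$ has depth $K+1-p$ and gap $\Delta_i=\mu_i-\mu_{[K+1]}$. The arm in position $p>K$ has depth $p-K$ and gap $\Delta_i=\mu_{[K]}-\mu_i$. Opposite arms satisfy $d_{ij}\ge\max(\Delta_i,\Delta_j)$. Put
$$\operatorname{ll}(t)=\log\log(t+e^e),\qquad H=\sum_i\Delta_i^{-2},\qquad \widetilde H=\sum_i\Delta_i^{-2}\operatorname{ll}(1/\Delta_i).$$

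Throughout, $\delta\le1/4$ and $L=\log\delta^{-1}$. An algorithm is *$\delta$-correct* if it returns OPT with probability at least $1-\delta$ on every instance. Our lower bounds require this only on Gaussian instances. The letter $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change from line to line.

**Complexity measures.** Besides $\Phi=\Phi(\mu,\delta)$, we use
$$f_i=\max_{j\text{ opposite to }i}\frac{2\log r_j}{d_{ij}^2},\qquad F=\sum_if_i .$$
Let $\Psi$ be defined like $\Phi$, with $\log r_j$ in place of $\log(r_j/\delta)$ in (2). Its floors are therefore $n_i\ge f_i$. Appendix A shows that
$$\max(2HL,F)\le\Psi\le\Phi\le\Psi+\min(2HL,F)\le2\Psi,\qquad \Phi\le F+4HL.\tag{3}$$

**Finite form of LIL.** Let $\widehat\mu_i(t)$ be the average of the first $t$ samples in a stream from arm $i$. The following variant of [JMNB14, Lemma 3] is proved in Appendix A.

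**Lemma 2.1.** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. Put*
$$U(t,\ell)=(1+\varepsilon)\sqrt{2\ell/t}+\psi(t),\qquad\psi(t)=c_\varepsilon\sqrt{\operatorname{ll}(t)/t}.$$
*Let $\beta_i$ be the least $\ell\ge0$ such that $|\widehat\mu_i(t)-\mu_i|\le U(t,\ell)$ for all $t\ge1$. Then $\Pr[\beta_i>\ell]\le e^{-\ell}$ for all $\ell\ge0$.*

## 3 lil'Bisect

The floors depend on the location of the boundary, and locating the boundary may cost as much as the floors themselves. A separate pilot run would therefore lose a constant factor. We search for the boundary in a way that essentially never samples an arm beyond its floor, and we reuse all these samples afterwards.

Fix $\varepsilon$ below a small absolute constant, with $1/\varepsilon$ an integer. Fix a sufficiently large $\kappa=\kappa(\varepsilon)$, and put $L'=(1+\varepsilon)L+\kappa$. Every rule below has a *mirror image*, obtained by reversing the real line and exchanging the two sides.

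**Main streams.** Each arm has one stored stream of samples, with averages $\widehat\mu_i(t)$. Every test reads this stream from its start, and draws a new sample only when it passes the stored end. The cost of the stream is thus the *maximum* length read by any test. Let $T_i$ be its current length.

**Epochs.** Epoch $g=0,1,\dots$ has a center $x_g$, with $x_0=1/2$, and lengths
$$\eta_g=(3/4)^g,\qquad\zeta_g=\eta_g/8,\qquad\sigma_g=\varepsilon\eta_g.$$
Let $Z_g\subset J_g\subset V_g$ be the closed intervals with center $x_g$ and radii $\zeta_g$, $\eta_g/2$ and $\eta_g$. The center moves by $\pm\eta_g/8$, so $J_{g+1}\subset J_g$ and $V_{g+1}\subset V_g$. We omit the index of the current epoch.

**The profile.** Separate auxiliary samples count roughly how many arms lie in each region. For $g,k\ge0$, put $p_{g,k}=e^{-\kappa}(g+1)^{-2}2^{-k}$. Let $Y_{i,g,k}$ be the average of a fresh batch of $\lceil2\sigma_g^{-2}\log(2/p_{g,k})\rceil$ samples of arm $i$, drawn when first needed. Starting from the set $A_{-1}$ of all arms, define
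$$A_g=\{i\in A_{g-1}:\operatorname{dist}(Y_{i,g,0},V_g)\le\sigma_g\}.$$
To *filter* an interval $W\subset V_g$, put $M_0=A_g$ and
$$M_k=\{i\in M_{k-1}:\operatorname{dist}(Y_{i,g,k},W)\le\sigma_g\}.$$
The result is $M(W)=M_k$ for the first $k\ge1$ with $|M_k|\ge|M_{k-1}|/2$.

In epoch $g$ we cut $V_g$ into $2/\varepsilon$ closed *cells* of length $\sigma_g$ and filter each of them. The *current* cells are those of epoch $g$, together with the cells of each epoch $h<g$ that are not contained in $V_{h+1}$. The *profile* $R(z)$ is the sum of $|M(c)|$ over the current cells $c$ that meet the closed segment between $x$ and $z$. It is a step function, so each test below is a finite check.

**Bisection.** To learn on which side of $x$ the boundary lies, we count the arms on each side while tolerating about $m$ mistakes. We halve $m$ only if the count is inconclusive. This keeps the number of arms between $x$ and the boundary at $O(m)$, which is why a wrong center is cheap. At tolerance $m$ we use the levels
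$$\ell_m(z)=\kappa+(1+\varepsilon)\log\big(25+2R(z)/m\big).$$
To *classify* arm $i$, read its stream until one of the following holds:

- $\widehat\mu_i(t)\ge x$, and $\widehat\mu_i(t)-U(t,\ell_m(z))>z$ for all $z\le x-\zeta$. Put $i$ in High.
- $\widehat\mu_i(t)<x$, and $\widehat\mu_i(t)+U(t,\ell_m(z))<z$ for all $z\ge x+\zeta$. Put $i$ in Low.

**Algorithm 1: Trial$(\delta)$**

*Phase 1 (search).* For $g=0,1,\dots$:

1. Compute $A_g$, and abort if it is empty. Filter the cells and the interval $Z$.
2. For $m=2^{\lceil\log_2N\rceil},\dots,4,2,1$:
   - Form High and Low anew by classifying all arms outside $M(Z)$.
   - Put $a=K-|\mathrm{High}|$ and $b=N-K-|\mathrm{Low}|$.
   - If $\max(a,b)\ge m$, start the next epoch. Its center is $x-\eta/8$ if $a\ge b$, and $x+\eta/8$ otherwise.
3. If no value of $m$ started a new epoch, go to Phase 2 with the current $x$, $\sigma$, $R$, High and Low.

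*Phase 2 (floors).*

4. Put $\ell(z)=L'+(1+\varepsilon)\log(2R(z))$. Read each $i\in\mathrm{High}$ until $\widehat\mu_i(t)-U(t,\ell(z))>z$ for all $z\le x$ with $R(z)\ge1$. Treat Low by the mirror image.

*Phase 3 (pairs).*

5. Put $u=\min\{z\ge x:R(z)\ge1\}-\sigma$ and $v=\max\{z\le x:R(z)\ge1\}+\sigma$. Abort unless both exist and $v<u$.
6. For $i\in\mathrm{High}$, put $w_i(t)=\widehat\mu_i(t)-v$. Call $t$ *admissible* for $i$ if $\widehat\mu_i(t)\ge u$ and $U(t,\kappa)\le\varepsilon w_i(t)$. Treat Low by the mirror image. Let $y_i$ and $w_i$ be the values of $\widehat\mu_i(t)$ and $w_i(t)$ at the first admissible time.
7. Minimize $\sum_in_i$ subject to $n_i\ge T_i$ and $2L'/n_i\le w_i^2$ for all $i$, and
$$2L'/n_i+2L'/n_j\le(y_i-y_j)^2\qquad(i\in\mathrm{High},\ j\in\mathrm{Low}).$$
8. Read each arm $i$ up to the first admissible time $t_i$ at which one of the following holds:
   - (A) $t_i\ge(1+40\varepsilon)n_i$ and $|\widehat\mu_i(t_i)-y_i|\le4\varepsilon w_i$;
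   - (B) $t_i\ge L'/(\varepsilon\,w_i(t_i)^2)$.
9. Return High.

**Algorithm 2: lil'Bisect$(\delta)$**

With probability $(1-\varepsilon)\delta$, return an arbitrary set at once. Otherwise run independent copies of Trial$(\varepsilon\delta2^{-k-1})$ for $k=0,1,\dots$. Copy $k$ draws one sample at each time step divisible by $\varepsilon^{-k}$, unless it has aborted. Return the first answer produced.

The following guarantee is proved in Appendix B.

**Theorem 3.1 (lil'Bisect).** *lil'Bisect is $\delta$-correct. On every instance its expected number of samples is at most*
$$(1+C\varepsilon)(1-\delta)\,\Phi+C_\varepsilon\widetilde H.$$

## 4 Optimality

In this section instances are Gaussian. As in [CLQ17, SJR17], the arms are presented in uniformly random order, and the *cost* of an algorithm is its expected number of samples. Let $T^*(\mu,\delta)$ be the infimum of the cost on $\mu$ over all $\delta$-correct algorithms, including those designed for $\mu$. The proofs are in Appendices C and D.

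### 4.1 Lower Bounds

If $\Delta(1+\varepsilon)^k\le\Delta_i<\Delta(1+\varepsilon)^{k+1}$, the *bin* of arm $i$ is the set of points in $[0,1]$ that would give it, on its own side, a gap in this range. The *$\varepsilon$-perturbation* of $\mu$ keeps the two arms of depth $1$ and redraws every other mean independently and uniformly from its bin.

**Theorem 4.1 (Local lower bound).** *For every $\mu$, the cost of every $\delta$-correct algorithm, averaged over the $\varepsilon$-perturbation of $\mu$, is at least*
$$(1-4\varepsilon)(1-\delta)\,\Phi-C_\varepsilon H\operatorname{ll}(1/\Delta).$$

The perturbation keeps the mean at each depth in the same bin, so it changes $\Phi$ by a factor $1\pm C\varepsilon$. Theorems 3.1 and 4.1 therefore match. Without averaging we have the following.

**Theorem 4.2 (Pointwise lower bounds).** *For every $\mu$,*
$$T^*\ge(1-3\varepsilon)(1-\delta)\Psi-C_\varepsilon H.$$
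*If each side has at most $Q$ distinct means, then also $T^*\ge(1-\delta)\Phi-CH\log(2Q)$.*

Consider a sequence of problems with $\widetilde H=o(\Phi)$ along which $F/(HL)$ tends to $0$ or to $\infty$. By (3), Theorem 3.1 and Theorem 4.2, we get $T^*=(1+o(1))(1-\delta)\Phi$ along that sequence.

### 4.2 The Competitive Ratio

When $F$ and $HL$ are comparable, exact knowledge of the means does help.

**Theorem 4.3 (The optimal ratio is 2).** *The cost of lil'Bisect is at most $(2+C\varepsilon)T^*+C_\varepsilon\widetilde H$ on every instance. For no constants $c<2$ and $c'$ is there a family of $\delta$-correct algorithms with cost at most $cT^*+c'\widetilde H$ for all $N$, $K$, $\delta$ and $\mu$.*

### 4.3 Fixed Budget

**Theorem 4.4 (Budget threshold).** *With probability at least $1-\varepsilon$, Phase 1 alone finds OPT within $(1+C\varepsilon)F+C_\varepsilon\widetilde H$ samples. Any algorithm limited to $(1-\varepsilon)F-C_\varepsilon H$ samples finds OPT with probability at most $\varepsilon$, even if it knows the multiset of means.*

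## 5 Benchmark Instances

We evaluate the bounds on the two families with $K=N/2$ from [JLQ17], using unit variance.

**1-sparse instances.** Half of the means are $1/2$ and half are $0$. By symmetry and convexity,
$$\Phi=\frac{2N}{\Delta^2}\max\Big\{\log\frac K\delta,\ 2\log\frac1\delta\Big\}.$$
Theorems 3.1 and 4.2 give $T^*=(1+o(1))(1-\delta)\Phi$ whenever $N/\delta\to\infty$. The classical term takes over only at $\delta=1/K$.

For fixed $\delta$ and $N\to\infty$, both algorithms of [JLQ17] lose a factor of at least $4$ here. Their confidence radii are at least $\sqrt{(2-o(1))\log N/t}$, and they stop only when the intervals of the two sides separate. By Lemma 2.1, with high probability all but $o(N)$ arms have errors negligible relative to this radius for all $t\le N^2$. At a correct stop within $N^2$ samples, two such opposite arms have received at least $(16-o(1))\Delta^{-2}\log N$ samples between them. Summing over disjoint pairs gives $(4-o(1))\Phi$.

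**0.3-exponential instances.** The arm of depth $r$ has gap about $\frac12(r/K)^{0.3}$, so $H=(10+o(1))N$ and $\widetilde H=O(N)$. Taking $j$ of depth $\lceil N/\log N\rceil$ in the definition of $f_i$ shows that the trivial bound $F\le2H\log N$ is asymptotically tight. For fixed $\delta$ we get $T^*=(20+o(1))(1-\delta)N\log N$. The budget threshold is $(20+o(1))N\log N$.

## References

- [AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- [CL15] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.
- [CLQ17] L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS 2017.
- [DKM19] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS 2019.
- [Far64] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
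- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT 2016.
- [GLX25] Y. Gu, X. Li, Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.
- [JLQ17] H. Jiang, J. Li, M. Qiao. Practical algorithms for best-K identification in multi-armed bandits. arXiv:1705.06894.
- [JMNB14] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT 2014.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- [KG17] E. Kaufmann, A. Garivier. Learning the distribution with largest mean: two bandit frameworks. arXiv:1702.00001.
- [MN14] M. Malloy, R. Nowak. Sequential testing for sparse recovery. IEEE Trans. Inform. Theory, 2014.
- [SJR17] M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT 2017.
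- [WGZW24] Z. Wang, N. Ghaddar, B. Zhu, L. Wang. Noisy computing of the threshold function. arXiv:2403.07227.
- [YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## A Technical Lemmas

*Proof of Lemma 2.1.* Let $S_t=t(\widehat\mu_i(t)-\mu_i)$. The sub-Gaussian maximal inequality gives
$$\Pr\Big[\max_{t\le T}|S_t|>\sqrt{2T\lambda}\Big]\le2e^{-\lambda}.$$
Apply it for each $k\ge0$ with $T=(1+\varepsilon)^{k+1}$ and $\lambda_k=\ell+\log(4(k+1)^2)$. The failure probabilities sum to less than $e^{-\ell}$. If none occurs, then for $(1+\varepsilon)^k\le t<(1+\varepsilon)^{k+1}$,
$$|S_t|/t\le\sqrt{2(1+\varepsilon)\lambda_k/t}\le U(t,\ell),$$
because $\log(4(k+1)^2)\le C_\varepsilon\operatorname{ll}(t)$. ∎

**Lemma A.1.** *If $d>0$ and $t\ge(1+6\varepsilon)2\ell/d^2+C_\varepsilon\operatorname{ll}(1/d)/d^2$, then $U(t,\ell)<d$.*

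*Proof.* The first term ensures $(1+\varepsilon)\sqrt{2\ell/t}\le(1-\varepsilon)d$. Since $\operatorname{ll}(t)/t$ is decreasing, the second ensures $\psi(t)<\varepsilon d$. ∎

**Lemma A.2.** *Suppose that $n\ge0$ satisfies the constraints of $\Phi$, or of $\Psi$, with all right-hand sides lowered by $c\ge0$. Then the vector $(n_i+4c\Delta_i^{-2})_i$ is feasible.*

*Proof.* The function $st/(s+t)$ is concave and homogeneous, hence superadditive. Since $d_{ij}\ge\max(\Delta_i,\Delta_j)$, each left-hand side grows by at least $c$. ∎

*Proof of (3).* Constraint (1) implies $n_id_{ij}^2/2\ge L$. Taking $j$ of depth $1$ gives $n_i\ge2L\Delta_i^{-2}$, so $\Psi\ge\max(2HL,F)$. Clearly $\Psi\le\Phi$. If $n$ is feasible for $\Psi$, then both $n_i+f_i$ and $n_i+2L\Delta_i^{-2}$ are feasible for $\Phi$. The last inequality is Lemma A.2 with $n=f$ and $c=L$. ∎

## B Missing Proofs for lil'Bisect

We first analyze Trial$(\delta)$. The variables $\beta_i$ refer to the main streams.

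Call $Y_{i,g,k}$ *accurate* if it is within $\sigma_g$ of $\mu_i$. This fails with probability at most $p_{g,k}$. Call arm $i$ *clean* if all its batches, drawn or not, are accurate. Arms are unclean independently, each with probability at most $q=4e^{-\kappa}$.

Since the intervals $V_g$ are nested, a clean arm with mean in a filtered interval $W$ belongs to $M(W)$. Every point of $[0,1]$ lies in a current cell, namely a cell of the last epoch $h$ for which it lies in $V_h$. Hence we always have
$$R(z)\ge\#\{\text{clean arms with mean in the closed segment between }x\text{ and }z\}.\tag{4}$$

Note also that $a+b=|M(Z)|$. Phase 1 can end only with $a,b<1$, hence with $a=b=0$. At that point High and Low partition the arms, and $|\mathrm{High}|=K$.

### B.1 Correctness

**Lemma B.1.** *Trial$(\delta)$ returns a wrong answer with probability at most $\delta$.*

*Proof.* Put $r_0=\lceil L\rceil+2$, and consider three events.

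- (S1) Every arm has $\beta_i\le L'+(1+\varepsilon)\log r_i$.
- (S2) On each side and for each depth $r>r_0$, at least half of the $r$ arms of depth at most $r$ are clean.
- (S3) All opposite arms $i,j$ of depth at most $r_0$ have $\beta_i+\beta_j\le L'$.

Their failure probabilities are at most
$$2(1+1/\varepsilon)e^{-L'},\qquad2\sum_{r>r_0}2^rq^{r/2},\qquad r_0^2(1+L')e^{-L'}.$$
The last bound compares $\beta_i+\beta_j$ with a sum of two independent exponentials. For large $\kappa$, each is at most $\delta/3$. Assume that all three events hold and that the trial returns $\mathrm{High}\ne\mathrm{OPT}$.

**First claim: some misplaced pair has small depths.** Let $j$ be the top arm of least depth in Low, and suppose $r_j>r_0$. Then the top arm $k$ of depth $1$ is in High. By (S2), at least $r_j/2$ clean arms have means in $[\mu_k,\mu_j]$.

If one of these means is at most $x$, then $\mu_k\le x$, and $R(\mu_k)\ge1$ by (4). The Phase 2 test of arm $k$ at $z=\mu_k$ then gives $\beta_k>L'$. Otherwise $\mu_j>x$ and $R(\mu_j)\ge r_j/2$. The test of arm $j$ at $z=\mu_j$ then gives $\beta_j>L'+(1+\varepsilon)\log r_j$. Both conclusions contradict (S1).

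So $r_j\le r_0$. By the mirror argument, High contains a bottom arm $i$ with $r_i\le r_0$.

**Second claim: Phase 3 excludes this pair.** Put $d=\widehat\mu_i(t_i)-\widehat\mu_j(t_j)$. Admissibility gives $d\ge\max(w_i(t_i),w_j(t_j))>0$ and $\psi(t_i),\psi(t_j)\le\varepsilon d$.

An arm $l\in\{i,j\}$ stopped by (B) has $2L'/t_l\le2\varepsilon d^2$. An arm stopped by (A) has $w_l\le d/(1-4\varepsilon)$. If both are stopped by (A), then $y_i-y_j\le(1+9\varepsilon)d$. By the constraints in step 7, the sum of $2L'/t_l$ over the arms stopped by (A) is therefore at most
$$\frac{(1+9\varepsilon)^2}{1+40\varepsilon}\,d^2\le(1-20\varepsilon)d^2 .$$
In all cases, $2L'/t_i+2L'/t_j\le(1-18\varepsilon)d^2$. Since $\mu_i<\mu_j$, Cauchy–Schwarz and (S3) give
$$d\le U(t_i,\beta_i)+U(t_j,\beta_j)\le2\varepsilon d+(1+\varepsilon)\sqrt{(\beta_i+\beta_j)\Big(\frac2{t_i}+\frac2{t_j}\Big)}\le2\varepsilon d+(1+\varepsilon)(1-9\varepsilon)d<d,$$
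a contradiction. ∎

### B.2 The Search

Let $\mathcal G$ be the intersection of the following events.

- (G1) For each $m=1,2,4,\dots$, fewer than $m/2$ arms have $\beta_i>\kappa+(1+\varepsilon)\log\max(1,r_i/m)$.
- (G2) On each side and for each depth $r$, at most $r/10$ arms of depth at most $r$ are unclean.
- (G3) For each interval $W$ filtered in any epoch $g$, at most a tenth of the arms in $M(W)$ have means farther than $2\sigma_g$ from $W$.

**Lemma B.2.** $\Pr[\mathcal G]\ge1-\varepsilon^2$.

*Proof.* The count in (G1) is a sum of independent indicators. Its mean is at most $\theta m$, where $\theta=2(1+1/\varepsilon)e^{-\kappa}$. It reaches $\lceil m/2\rceil$ with probability at most $(2e\theta)^{\lceil m/2\rceil}$. Event (G2) fails with probability at most $2\sum_r2^rq^{r/10}$.

For (G3), the set $M_{k-1}$ in a filter of epoch $g$ is determined without using the batches $Y_{\cdot,g,k}$. By Markov's inequality, the probability that more than $|M_{k-1}|/20$ of its arms have an inaccurate $Y_{i,g,k}$ is at most $20p_{g,k}$. When the filter stops, $|M_{k-1}|/20\le|M_k|/10$. So (G3) fails with probability at most $20(2/\varepsilon+1)\sum_{g,k}p_{g,k}$.

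The sum of all these bounds tends to $0$ as $\kappa\to\infty$. ∎

**Lemma B.3.** *There is an absolute constant $C_0$ such that on $\mathcal G$, in every epoch and for every $z\le x$,*
$$R(z)\le C_0\,\#\{j:\ z-24\varepsilon\max(x-z,\zeta)\le\mu_j\le x+\zeta\}.$$
*The mirror statement holds for $z\ge x$.*

*Proof.* Let $g$ be the current epoch. For a current cell $c$ of epoch $h$, let $c^+$ be its $2\sigma_h$-neighborhood. By (G3), $|M(c)|$ is at most $10/9$ times the number of arms with means in $c^+$. Suppose that $c$ meets $[z,x]$.

If $h=g$, then $c^+\subset[z-24\varepsilon\zeta,\,x+\zeta]$.

If $h<g$, then $x\in J_{h+1}$, while $c$ lies in $V_h$ and has a point outside $V_{h+1}$. So all points of $c^+$ are at distance between $\eta_h/4$ and $2\eta_h$ from $x$. It follows that $\sigma_h\le4\varepsilon(x-z)$ and $c^+\subset[z-12\varepsilon(x-z),\,x]$.

These distance bounds also show that any point lies in sets $c^+$ from only $O(1)$ epochs. It lies in at most six such sets from each epoch. Summing over $c$ proves the lemma. ∎

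In a given epoch, let $D^+$ count the top arms with mean at most $x+\zeta$. Let $D^-$ count the bottom arms with mean at least $x-\zeta$, and put $D=D^++D^-$. On each side, the counted arms are those of smallest depth. They include every arm with mean in $Z$.

**Lemma B.4.** *On $\mathcal G$, the following hold.*

1. *In every epoch, $\mu_{[K]}$ and $\mu_{[K+1]}$ lie in $J$.*
2. *Whenever tolerance $m$ is used, $D\le10m$.*
3. *Phase 1 ends with $\mathrm{High}=\mathrm{OPT}$, $D=0$ and $\Delta\le\eta<4\Delta$.*

*Proof.* We prove the first two statements by induction. The first holds in epoch $0$. The second holds at the start of every epoch, where $m\ge N$.

Assume both at tolerance $m$. Call an arm *lost* if it is in Low with mean at least $x+\zeta$, or in High with mean at most $x-\zeta$. A lost arm has $\beta_i>\ell_m(\mu_i)$. We claim that
$$\ell_m(\mu_i)\ge\kappa+(1+\varepsilon)\log\max(1,r_i/m).$$
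This is clear if $r_i\le25m$. Otherwise, say $\mu_i\ge x+\zeta$. Then $i$ is top, since $r_i>D^-$. By (G2) and (4), $R(\mu_i)\ge0.9r_i-D^+\ge r_i/2$, which proves the claim. By (G1), the number $E$ of lost arms is less than $m/2$.

**Case 1: $\max(a,b)\ge m$.** Say $a\ge b$, so that $|M(Z)|\le2a$. At least $a$ top arms lie outside High. Among those with mean above $x+2\zeta$, fewer than $a/2$ are in Low. By (G3), at most $a/5$ of them are in $M(Z)$. So some top arm has mean at most $x+2\zeta$. Both boundary means therefore lie in $[x-\eta/2,\,x+\eta/4]=J_{g+1}$.

**Case 2: $\max(a,b)<m$.** If $D^+>0$, then exactly $K-D^+$ arms have mean above $x+\zeta$. So at least $D^+-a$ arms of High have mean at most $x+\zeta$. Each of these is lost, or is an unclean arm with mean in $Z$. By (G2), at most $D/10$ arms are of the second kind. With the mirror argument we get
$$D^+\le\max(a,0)+E+D/10,\qquad D^-\le\max(b,0)+E+D/10.$$
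Thus $D\le4m$, which gives the second statement at tolerance $m/2$. If $m=1$, then $a=b=E=0$. In that case $D=0$ and $\mathrm{High}=\mathrm{OPT}$.

The arms of depth $1$ are clean by (G2), so $A_g$ is never empty. The first statement forces $\eta\ge\Delta$, so Phase 1 ends. At the end, $D=0$ gives $\Delta>2\zeta=\eta/4$. ∎

### B.3 Sample Complexity Bound

Define
$$s_i=\Delta_i^{-2}\big(\beta_i+\operatorname{ll}(1/\Delta_i)\big),\qquad e_i=\sum_{l\text{ on the side of }i,\ r_l\ge r_i}\frac1{r_l\Delta_l^2}.$$
Then $s_i\ge1$, $\sum_i\mathbb E s_i\le2\widetilde H$ and $\sum_ie_i=H$. By Lemma A.1,
$$|\widehat\mu_i(t)-\mu_i|\le\varepsilon\Delta_i\qquad\text{for all }t\ge C_\varepsilon s_i.\tag{5}$$

**Lemma B.5.** *The number $W_{\rm aux}$ of auxiliary samples satisfies $\mathbb E[W_{\rm aux}\mathbb 1_{\mathcal G}]\le C_\varepsilon\widetilde H$.*

*Proof.* The sets in a filter halve until it stops. So epoch $g$ uses at most $C_\varepsilon|A_{g-1}|\eta_g^{-2}\log(g+2)$ auxiliary samples.

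On $\mathcal G$, Lemma B.4 shows that $i\in A_h$ implies $|Y_{i,h,0}-\mu_i|\ge\Delta_i-2\eta_h$. If $\Delta_i\ge4\eta_h$, this has probability at most $2\exp(-\Delta_i^2/(4\eta_h^2))$. The weights $\eta_g^{-2}$ grow geometrically, so the sum over epochs for arm $i$ is at most $C_\varepsilon\Delta_i^{-2}\operatorname{ll}(1/\Delta_i)$. ∎

**Lemma B.6.** *On $\mathcal G$, Phase 1 reads at most $(1+C\varepsilon)f_i+C_\varepsilon(s_i+e_i)$ samples from the main stream of arm $i$.*

*Proof.* Let $t$ be an integer at least this large, with sufficiently large constants. We show that at every epoch and tolerance, one of the two classification conditions holds at time $t$.

Say $\widehat\mu_i(t)\ge x$, the other case being the mirror image. Fix $z\le x-\zeta$ and put $d=\widehat\mu_i(t)-z$. Lemma B.4 and (5) give
$$\Delta_i\le|\mu_i-x|+4\zeta\le\varepsilon\Delta_i+4d,$$
so $\Delta_i\le5d$. By Lemma A.1, it suffices to prove
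$$2\ell_m(z)/d^2\le(1+C\varepsilon)f_i+C_\varepsilon(\Delta_i^{-2}+e_i).\tag{6}$$
If $R(z)\le20C_0m$, then $\ell_m(z)\le C_\varepsilon$ and (6) holds.

Otherwise, Lemma B.3 gives at least $R(z)/C_0>20m$ arms with means in $[z-24\varepsilon d,\,x+\zeta]$. At most $D^+\le10m$ of them are top. Hence some bottom arm $j$ has
$$\mu_j\ge z-24\varepsilon d,\qquad r_j\ge R(z)/(2C_0)>10m.$$
It follows that $\ell_m(z)\le C_\varepsilon+(1+\varepsilon)\log(r_j/m)$.

**Case 1: $i$ is top.** Then $d_{ij}\le d+\varepsilon\Delta_i+24\varepsilon d\le(1+29\varepsilon)d$. The definition of $f_i$ gives (6).

**Case 2: $i$ is bottom.** We have $\mu_i\ge x-\varepsilon\Delta_i$ and $\Delta_i=\mu_{[K]}-\mu_i\le4\zeta+\varepsilon\Delta_i$. So $\mu_i\ge x-\zeta$, and therefore $r_i\le D^-\le10m<r_j$. Also $\Delta_j\le x+4\zeta-z+24\varepsilon d\le6d$. Gaps are nondecreasing in depth, so
$$\frac{\log(r_j/m)}{d^2}\le\frac{\log10}{d^2}+\frac{36}{\Delta_j^2}\sum_{r=r_i}^{r_j-1}\frac1r\le C\Delta_i^{-2}+36e_i.$$
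This proves (6). ∎

**Lemma B.7.** *On $\mathcal G$, Trial$(\delta)$ returns an answer. Its number of samples $\tau$ satisfies $\mathbb E[\tau\mathbb 1_{\mathcal G}]\le(1+C\varepsilon)\Phi+C_\varepsilon\widetilde H$.*

*Proof.* By Lemma A.2, there is a vector $n^*$ that satisfies (1) and (2) with $e^{-L'}$ in place of $\delta$, and has
$$\sum_in_i^*\le(1+\varepsilon)\Phi+4\kappa H.$$
In particular $n_i^*\ge f_i$. We work on $\mathcal G$ and treat top arms $i$. Bottom arms are the mirror image.

**Phase 2.** Let $z\le x$ with $R(z)\ge1$. Since $D=0$, the arms counted in Lemma B.3 are bottom arms with means below $x-\zeta$. There is at least one, which forces $x-z\ge\zeta/2$. The deepest of them, $j$, satisfies
$$r_j\ge R(z)/C_0,\qquad\mu_j\ge z-48\varepsilon(x-z).\tag{7}$$
For $t\ge C_\varepsilon s_i$ we get $\widehat\mu_i(t)-z\ge(1-49\varepsilon)d_{ij}$. We also have $\ell(z)\le(1+\varepsilon)(L'+\log r_j)+C$. By Lemmas A.1 and B.6, after Phase 2,
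$$T_i\le(1+C\varepsilon)n_i^*+C_\varepsilon(s_i+e_i).\tag{8}$$

**Steps 5 and 6.** The arms of depth $1$ are clean. Combining (4), (7) and its mirror image, and $\varepsilon\Delta\le\sigma<4\varepsilon\Delta$, we get
$$\mu_{[K]}-u\in[\varepsilon\Delta,52\varepsilon\Delta],\qquad v-\mu_{[K+1]}\in[\varepsilon\Delta,52\varepsilon\Delta].$$
So the trial does not abort. Moreover $\mu_i-u\ge\varepsilon\Delta_i$ and $\mu_i-v=(1\pm C\varepsilon)\Delta_i$. By (5) and Lemma A.1, every $t\ge C_\varepsilon s_i$ is admissible and has $w_i(t)=(1\pm C\varepsilon)\Delta_i$. Thus (8) still holds after step 6.

Call an arm *regular* if $\beta_i\le\kappa$. A regular arm has $|y_i-\mu_i|\le\varepsilon w_i$, and hence $w_i=(1\pm C\varepsilon)\Delta_i$. For an irregular arm, $U(t,\beta_i)\le\sqrt{\beta_i/\kappa}\,U(t,\kappa)$ gives $|y_i-\mu_i|\le\sqrt{\beta_i}\,w_i$. Then $\Delta_i/2\le\mu_i-v\le2\sqrt{\beta_i}\,w_i$, so
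$$w_i^{-2}\le16\beta_i\Delta_i^{-2}.\tag{9}$$

**Step 7.** For a large absolute constant $C_1$, consider
$$n_i^\circ=\begin{cases}\max\{T_i,\ (1+C_1\varepsilon)n_i^*\},&i\text{ regular},\\ \max\{T_i,\ 2L'/(\varepsilon w_i^2)\},&i\text{ irregular}.\end{cases}$$
We check that $n^\circ$ is feasible. Two regular opposite arms have $|y_i-y_j|\ge(1-C\varepsilon)d_{ij}$, so their constraint follows from (1) for $n^*$. A regular arm has $2L'/n_i^\circ\le(1-\varepsilon)w_i^2$, because $n_i^*\ge2L'\Delta_i^{-2}$. An irregular arm has $2L'/n_i^\circ\le\varepsilon w_i^2$. Opposite arms satisfy $|y_i-y_j|\ge\max(w_i,w_j)$, so all remaining constraints hold. Therefore $\sum_in_i\le\sum_in_i^\circ$.

**Step 8.** By (5), a regular arm meets (A) by time $(1+40\varepsilon)n_i+C_\varepsilon s_i$. Every arm meets (B) by time $2L'/(\varepsilon\Delta_i^2)+C_\varepsilon s_i$. Using $n_i\ge T_i$, (8) and (9), the total length of the main streams is
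$$\sum_i\max(T_i,t_i)\le\sum_i\Big[(1+C\varepsilon)n_i^*+C_\varepsilon(s_i+e_i)+\frac{CL'}{\varepsilon\Delta_i^2}\,\beta_i\mathbb 1\{\beta_i>\kappa\}\Big].$$
We have $\mathbb E[\beta_i\mathbb 1\{\beta_i>\kappa\}]\le(\kappa+1)e^{-\kappa}\le\varepsilon^2$. By (3), the last term contributes at most $C\varepsilon L'H\le C\varepsilon\Phi+C_\varepsilon H$ in expectation. Adding Lemma B.5 completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma B.1, the error probability is at most $(1-\varepsilon)\delta+\sum_k\varepsilon\delta2^{-k-1}=\delta$.

If copy $k$ needs $\tau_k$ samples, the interleaved run takes at most $\varepsilon^{-k}\tau_k/(1-\varepsilon)$. Apply this to the first copy whose event $\mathcal G$ holds, which exists almost surely. The copies before $k$ all miss $\mathcal G$ with probability at most $\varepsilon^{2k}$, independently of copy $k$. Lemma A.2 gives
$$\Phi(\mu,\varepsilon\delta2^{-k-1})\le\Phi+4H\log(2^{k+1}/\varepsilon).$$
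By Lemma B.7, the expected cost of the interleaved run is therefore at most
$$\sum_{k\ge0}\frac{\varepsilon^k}{1-\varepsilon}\Big[(1+C\varepsilon)\Phi+C_\varepsilon(k+1)\widetilde H\Big]\le(1+C\varepsilon)\Phi+C_\varepsilon\widetilde H.$$
This run takes place with probability $1-\delta+\varepsilon\delta\le(1+\varepsilon)(1-\delta)$. ∎

## C Missing Proofs for the Lower Bounds

Let $\tau_i$ count the samples of arm $i$, wherever the random order places it. We may assume that the cost is finite. Write $n_i(\mu)=\mathbb E_\mu\tau_i$. We use two standard facts about a $\delta$-correct algorithm.

**Change of measure.** By [KCG16, Lemma 1], for any mean vector $\nu$ and any event $\mathcal E$ determined when the algorithm stops,
$$\sum_ln_l(\mu)\frac{(\mu_l-\nu_l)^2}2\ge\mathrm{kl}\big(\Pr\nolimits_\mu[\mathcal E],\Pr\nolimits_\nu[\mathcal E]\big),$$
where $\mathrm{kl}$ is the binary relative entropy. Truncating at a finite time and passing to the limit shows that the algorithm need not stop under $\nu$. Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$,
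$$\sum_ln_l(\mu)\frac{(\mu_l-\nu_l)^2}2\ge(1-\delta)\log\frac1{\Pr_\nu[\text{return }\mathrm{OPT}(\mu)]}-\log2.\tag{10}$$

**Ties.** Suppose $\nu$ is a limit of instances on which all answers in a family $\mathcal A$ are wrong. Then $\Pr_\nu[\text{return an answer in }\mathcal A]\le\delta$. Indeed, the probability of doing so within a fixed number of samples is continuous in the means.

For opposite arms $i,j$, let $\nu$ replace both means by their average weighted by $n_i$ and $n_j$. The two facts give
$$\frac{n_in_j}{n_i+n_j}\cdot\frac{d_{ij}^2}2\ge(1-\delta)L-\log2.\tag{11}$$

*Proof of Theorem 4.1.* Let $\nu$ be the perturbed instance, and let $\bar n_i$ be the average of $n_i(\nu)$. The quantities $d_{ij}$, $r_j$ and $\Delta_i$ refer to $\mu$. The set OPT is unchanged, and $|\nu_i-\mu_i|\le\varepsilon\Delta_i$. Applying (11) to $\nu$ and using concavity,
$$(1+2\varepsilon)^2\,\frac{\bar n_i\bar n_j}{\bar n_i+\bar n_j}\cdot\frac{d_{ij}^2}2\ge(1-\delta)L-\log2.\tag{12}$$

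Each side has at most $Q=1+\log_{1+\varepsilon}(1/\Delta)$ bins. We claim that
$$(1+2\varepsilon)^2\,\bar n_i\,\frac{d_{ij}^2}2\ge(1-\delta)\log\frac{r_j}{Q\delta}-\log2.\tag{13}$$
For $r_j=1$ this follows from (12). Otherwise, say $i$ is top. Among the bottom arms of depths $2,\dots,r_j$, some bin contains a nonempty set $B$ with $|B|+1\ge r_j/Q$. Obtain $\nu'$ from $\nu$ by redrawing the mean of arm $i$ independently from that bin. Then $|\nu_i-\nu_i'|\le(1+2\varepsilon)d_{ij}$.

Consider the answers $(\mathrm{OPT}\setminus\{i\})\cup\{l\}$ for $l\in B\cup\{i\}$. Each omits the bottom arm of depth $1$ and includes an arm whose mean under $\nu'$ is no larger. They all become wrong if we raise the omitted arm slightly and break the other ties. So their total probability under $\nu'$ is at most $\delta$.

The means of the arms in $B\cup\{i\}$ are i.i.d., and the order is random. Hence these answers have equal average probability, and
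$$\mathbb E\Pr\nolimits_{\nu'}[\text{return OPT}]\le\frac{\delta}{|B|+1}.$$
Apply (10) to the pair $(\nu,\nu')$ and average. Jensen's inequality gives (13).

By (12), (13) and Lemma A.2, the vector
$$(1+2\varepsilon)^2\bar n_i/(1-\delta)+C\log(2Q)\Delta_i^{-2}$$
is feasible for $\Phi$. Since $\log(2Q)\le C_\varepsilon\operatorname{ll}(1/\Delta)$, the theorem follows. ∎

The next lemma assumes nothing about the correctness of the algorithm.

**Lemma C.1.** *For every algorithm, Gaussian instance and arm $i$,*
$$\Pr\big[\text{return OPT and }\tau_i\le(1-\varepsilon)f_i-C_\varepsilon\Delta_i^{-2}\big]\le\varepsilon.$$

*Proof.* Say $i$ is top. Let $j$ attain the maximum in $f_i$, and write $r=r_j$ and $d=d_{ij}$. We may assume that the bound on $\tau_i$ is nonnegative. Let $t$ be its integer part, so that
$$\lambda:=td^2/2\le(1-\varepsilon)\log r-C_\varepsilon/2.$$

**Many bottom arms imitate arm $i$.** Let $P_l$ be the law of the first $t$ samples $X_1,\dots,X_t$ of arm $l$. Let $\mathcal E$ be the event $\sum_s(X_s-\mu_i)\le\sqrt{2t/\varepsilon}$. By Chebyshev's inequality, $P_i(\mathcal E)\ge1-\varepsilon/2$.

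A bottom arm $l$ of depth at most $r$ has $0<d_{il}\le d$. On $\mathcal E$,
$$\frac{dP_l}{dP_i}=\exp\Big(-d_{il}\sum_s(X_s-\mu_i)-\frac{td_{il}^2}2\Big)\ge e^{-2\sqrt{\lambda/\varepsilon}-\lambda}\ge e^{-(1+\varepsilon)\lambda-\varepsilon^{-2}}=:\rho.$$
For large $C_\varepsilon$ we have $r\rho\ge4/\varepsilon$.

Let $\widetilde P=P_i(\,\cdot\mid\mathcal E)$. Then $P_l\ge(\rho/2)\widetilde P$. So we may generate the streams by *marking* each of these $r$ arms independently with probability $\rho/2$, and drawing the first $t$ samples of each marked arm from $\widetilde P$. Unmarked arms use the residual law. Mark arm $i$ if $\mathcal E$ holds for its stream. The number $G$ of marked bottom arms is binomial, and
$$\mathbb E\frac1{G+1}\le\frac2{r\rho}\le\frac\varepsilon2.$$

**Arm $i$ cannot be singled out.** Suppose that $i$ is marked. Condition on the marks and on the positions of all unmarked arms. The $G+1$ marked arms occupy the remaining positions in uniform order, and their first $t$ samples are independent of this order.

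Say that a marked position is *opened* when it is sampled for the $(t+1)$-th time. We may reveal the identity of its arm at that moment. For the event in the lemma to occur, the algorithm must never open $i$, and must return $i$ but no other marked arm.

This has probability at most $1/(G+1)$, by induction on $G$. If the algorithm opens nothing, it can only guess. If it opens a position, that position is not $i$ with probability $G/(G+1)$. The remaining order is then still uniform, and the conditional success probability is at most $1/G$.

Adding the probability that $i$ is unmarked gives a total of at most $\varepsilon$. ∎

*Proof of Theorem 4.2.* Lemma C.1 gives
$$n_i\ge(1-\delta-\varepsilon)\big((1-\varepsilon)f_i-C_\varepsilon\Delta_i^{-2}\big)\ge(1-\delta)(1-3\varepsilon)f_i-C_\varepsilon\Delta_i^{-2}.$$
By this bound, (11) and Lemma A.2, the vector $n_i/((1-\delta)(1-3\varepsilon))+C_\varepsilon\Delta_i^{-2}$ is feasible for $\Psi$. This proves the first statement.

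For the second, repeat the proof of Theorem 4.1 with each distinct mean as its own bin. There is then no perturbation, and the factors $1+2\varepsilon$ disappear. ∎

## D Missing Proofs for the Competitive Ratio and the Budget Threshold

*Proof of Theorem 4.3.* The upper bound follows from Theorem 3.1, Theorem 4.2 and $\Phi\le2\Psi$.

For the converse, fix a small $\varepsilon$ and let $r\to\infty$. Take $\delta=1/r$. Let $\mu$ have $K=r^{10}$ arms of mean $1$ and $r$ arms of mean $\varepsilon/(1+\varepsilon)$. The floors give $\Phi\ge4K\log r$.

In the $\varepsilon$-perturbation $\nu$, the top means remain $1$. All bottom means but one are uniform on $(0,\varepsilon/(1+\varepsilon)]$. By Theorem 4.1, every $\delta$-correct algorithm has average cost at least $(4-16\varepsilon-o(1))K\log r$.

Every $\nu$ has $\widetilde H=O(K)$, and $T^*=O(K\log r)$ by Theorem 3.1 and (3). With probability $1-o(1)$, the bottom means $b_1,\dots,b_r$ are pairwise more than $r^{-3}$ apart. We show that each such $\nu$ satisfies
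$$T^*(\nu,\delta)\le(2+16\varepsilon+o(1))K\log r,\tag{14}$$
uniformly in $\nu$. Averaging a guarantee $cT^*+c'\widetilde H$ over $\nu$ then gives $c\ge(4-16\varepsilon)/(2+16\varepsilon)$. Letting $\varepsilon\to0$ gives $c\ge2$.

The algorithm designed for $\nu$ recognizes each bottom arm by its exact mean. Each step uses fresh samples.

1. Sample each arm $\lceil2(1+8\varepsilon)\log r\rceil$ times. Accept it if its average is at least $1-\varepsilon$.
2. Sample each remaining arm $\lceil200\log r\rceil$ times. Accept it if its average is at least $1/2$.
3. If exactly $r$ arms remain, sample each $r^7$ times. If their averages can be matched one-to-one with $b_1,\dots,b_r$ within $r^{-3}/8$, return the accepted arms.
4. Otherwise run lil'Bisect$(\delta/2)$.

**Correctness on every instance.** Call an arm *small* if its mean is at most $2\varepsilon$. Small arms are accepted independently. Each is accepted with probability at most
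$$r^{-(1+8\varepsilon)(1-3\varepsilon)^2}+r^{-16}\le p:=2r^{-1-\varepsilon}.$$
Except with probability $2re^{-r/128}$, all averages in step 3 are within $r^{-3}/8$ of their means.

Let class $k$ consist of the arms with mean within $r^{-3}/4$ of $b_k$. The classes are disjoint and contain only small arms. If step 3 returns with accurate averages, the unaccepted arms consist of exactly one arm from each class. The answer is then right unless the instance has more than $r$ small arms.

Such an instance has a small arm outside all classes, or a class of size $s\ge2$. In the first case that arm must be accepted, which has probability at most $p$. In the second case all but one arm of the class must be accepted, which has probability at most $sp^{s-1}\le2p$. The total error is at most $2p+2re^{-r/128}+\delta/2$, which is at most $\delta$ for large $r$.

**Cost on $\nu$.** A top arm fails step 1 with probability at most $r^{-\varepsilon^2}$, and step 2 with probability at most $r^{-25}$. So step 4 is reached with probability at most $rp+Kr^{-25}+2re^{-r/128}=o(1)$. Steps 2 to 4 therefore cost $o(K\log r)$ in expectation, and step 1 gives (14). ∎

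*Proof of Theorem 4.4.* By Lemmas B.4 to B.6, on $\mathcal G$ Phase 1 finds OPT using at most $(1+C\varepsilon)F+W$ samples, where $W\ge0$ and $\mathbb E[W\mathbb 1_{\mathcal G}]\le C_\varepsilon\widetilde H$. Lemma B.2 and Markov's inequality give the first statement.

For the second, suppose an algorithm with budget $T$ succeeds with probability $p>\varepsilon$. Apply Lemma C.1 with $\varepsilon^2/2$ in place of $\varepsilon$, and let $\theta_i$ be the positive part of the resulting bound on $\tau_i$. Then
$$pT\ge\sum_i\mathbb E\big[\tau_i\mathbb 1\{\text{return OPT}\}\big]\ge(p-\varepsilon^2/2)\sum_i\theta_i.$$
Hence $T\ge(1-\varepsilon/2)\sum_i\theta_i>(1-\varepsilon)F-C_\varepsilon H$ for a large enough $C_\varepsilon$. ∎
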